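# Sector-Neutral Sparse Index Tracking under Feedback: The Oracle Property and Its Signal Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Che, Chen and Liu proved that the truncated $L_1$ penalty (TLP) estimator of a long-only, sector-neutral portfolio is selection consistent and asymptotically normal. Their theorem needs nonrandom returns, independent Gaussian errors and no more stocks than observations. We let the returns depend on past errors, take the errors to be sub-Gaussian martingale differences of scale $\sigma$, and allow $p>n$. Under restricted eigenvalue and column bounds with fixed constants, suitably tuned TLP equals the oracle estimator with probability tending to one once the smallest positive weight exceeds a constant times
$$\sigma\sqrt{(\log p+\eta^2p_0)/n}.$$
Here $p_0$ is the number of free weights and $\eta\in[0,1]$ is the relative distance of the sample Gram matrix from a nonrandom matrix. This order is minimax optimal over the resulting class of designs, provided at most half the stocks are held and the sector weights are large enough. For nearly orthogonal designs with many holdings per sector and $\eta^2p_0\gg\log p$, the exact threshold is $2\eta\sigma\sqrt{p_0/n}$, and the global TLP minimizer attains it. For Gaussian errors, the $p_0$-dimensional normal limit holds if $\eta^2p_0\log(ep_0)\to0$. For growing $p_0$ this condition cannot be weakened.

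**Keywords:** constrained variable selection; sparse index tracking; sector neutrality; TLP; predetermined regressors; minimax lower bound

**MSC:** 62J07; 62F12; 62C20; 62M10; 62P05

## 1. Introduction

A fund that holds only part of its benchmark saves trading costs, but it can drift from the benchmark when a whole industry moves at once. Che, Chen and Liu [1] guard against this by fixing the total weight of each sector and forbidding short sales. The $L_1$ norm is constant on such portfolios, so they select stocks with TLP. Their main result [1, Theorem 2] states that the global minimizer selects the correct stocks and has the normal limit of the oracle least squares estimator.

That theorem has three restrictions. It bounds all eigenvalues of the Gram matrix above and below, which excludes both $p>n$ and a pervasive market factor. Its rate conditions force $n\gamma^2/p_0\to\infty$, where $\gamma$ is the smallest positive weight. It also treats the returns as nonrandom.

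The last restriction matters because a shock to today's tracking error can move tomorrow's stock returns. We call this *feedback*. Under feedback, conditioning on the returns changes the law of the errors, and fixed-design arguments fail.

We prove the oracle property under feedback and determine what feedback costs. The cost depends on a number $\eta\in[0,1]$ that measures how far the sample Gram matrix is from a nonrandom matrix. Table 1 summarizes the selection results.

**Table 1.** Order of $\gamma$ that suffices for TLP, under restricted eigenvalue and column bounds with fixed constants. Optimality is in the minimax sense of Remark 2.

| Returns | Order of $\gamma$ | Optimal |
|---|---|---|
| Nonrandom ($\eta=0$) | $\sigma\sqrt{\log p/n}$ | Yes |
| Feedback with given $\eta$ | $\sigma\sqrt{(\log p+\eta^2p_0)/n}$ | Yes |
| Unrestricted feedback ($\eta=1$) | $\sigma\sqrt{(\log p+p_0)/n}$ | Yes |
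| Gaussian time series of Corollary 1 | $\sigma(\sqrt{\log p/n}+p_0/n)$ | Not claimed |

Thus the term $p_0/n$ in [1] is unnecessary for nonrandom returns, but no method can avoid it under unrestricted feedback.

## 2. Literature Review

TLP was introduced in [2]. Ref. [3] proved the selection bound for its global minimizer on which [1] relies. Ref. [4] showed that logarithmically many convex relaxations of this penalty recover the support when the signal has order $\sigma\sqrt{\log p/n}$. Ref. [5] showed that a simplex constraint confines the estimation error to a cone, so that a restricted eigenvalue condition suffices. Refs. [6–8] gave refined necessary and sufficient conditions for subset selection. The selection guarantees in these works concern designs that are fixed or independent of the errors.

For time series, Ref. [9] obtained $L_2$ error bounds of order $\sigma\sqrt{s\log p/n}$ for the Lasso, where $s$ is the sparsity. Refs. [10,11] proved selection consistency of the adaptive Lasso. Selection arguments that pass through such error bounds require a signal of at least that order. Even for $\eta=1$, our condition replaces the product $s\log p$ by the sum $p_0+\log p$.

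The closest work concerns least squares with adaptively generated regressors. Ref. [12] proved asymptotic normality in fixed dimension when the Gram matrix is asymptotically nonrandom. Our Assumption 3 quantifies that condition. Refs. [13–15] showed that adaptivity can inflate the error in one coordinate by the square root of the dimension. Ref. [16] showed that feedback can seriously bias least squares with many regressors. To our knowledge, these works give neither a selection threshold nor a lower bound for designs whose Gram matrix stays close to a prescribed matrix.

The contributions here are the threshold as a function of $\eta$, a lower bound for all selectors, the exact constant 2, and the sharp condition for the normal limit. The contraction argument in Theorem 1(B) adapts [4] to the cone of [5]. The self-normalized inequality that we use is from [17,18].

Section 3 sets up the estimator, Section 4 states the results, and Section 5 gives the algorithm. Section 6 concludes, and Appendix A contains the proofs. We report no numerical experiments.

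## 3. Methodology

Consider the model
$$Y=X\beta^*+\epsilon. \tag{1}$$
The row $x_t^\top$ of $X\in\mathbb R^{n\times p}$ holds the stock returns on day $t$, and $Y$ holds the index returns. The stocks are partitioned into sectors $I_1,\dots,I_q$ with known weights $\omega_i>0$ summing to one. The nonrandom vector $\beta^*$ lies in
$$\mathcal C=\Big\{\beta\ge0:\ \sum_{j\in I_i}\beta_j=\omega_i,\ i=1,\dots,q\Big\}.$$
As in [1], the estimator $\hat\beta$ minimizes
$$f(\beta)=n^{-1}\|Y-X\beta\|^2+\lambda\sum_{j=1}^p\min(\beta_j/\tau,1) \tag{2}$$
over $\mathcal C$, where $\lambda,\tau>0$ and $\|\cdot\|$ is the Euclidean norm.

A *difference of convex (DC) step* from $b\in\mathcal C$ returns any
$$b^+\in\arg\min_{\beta\in\mathcal C}\Big\{n^{-1}\|Y-X\beta\|^2+\frac\lambda\tau\sum_ju_j\beta_j\Big\}. \tag{3}$$
Here $u_j=1$ if $b_j<\tau$, $u_j=0$ if $b_j>\tau$, and $u_j\in[0,1]$ is arbitrary if $b_j=\tau$.

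We call $b$ *stationary* if some DC step from $b$ returns $b$. Up to an additive constant, the convex objective in (3) majorizes $f$ and equals it at $b$. Hence every local minimizer of $f$ is stationary.

## 4. Theory

Let $A^*$ be the support of $\beta^*$, and put
$$s=|A^*|<p,\qquad p_0=s-q,\qquad \gamma=\min_{j\in A^*}\beta_j^*.$$
Call a vector *neutral* if it sums to zero in each sector. Define
$$T=\{\Delta\text{ neutral}:\Delta_j\ge0\text{ for }j\notin A^*\},\qquad L=\{\Delta\text{ neutral}:\Delta_j=0\text{ for }j\notin A^*\}.$$
The space $L$ has dimension $p_0$. The oracle estimator $\hat\beta^o$ minimizes $\|Y-X\beta\|$ over $\beta^*+L$.

With $e_j$ denoting the coordinate vectors, write
$$\hat\Sigma=X^\top X/n,\qquad a_j=e_j-\frac1{|A^*\cap I_i|}\sum_{k\in A^*\cap I_i}e_k\quad(j\in I_i).$$

**Assumption 1.** There is a filtration $(\mathcal F_t)$ such that $x_t$ is $\mathcal F_{t-1}$-measurable, $\epsilon_t$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{u\epsilon_t}\mid\mathcal F_{t-1}]\le e^{\sigma^2u^2/2}$ for all real $u$.

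We say that the errors are *Gaussian* if the conditional law of $\epsilon_t$ given $\mathcal F_{t-1}$ is $N(0,\sigma^2)$.

**Assumption 2.** For nonrandom $\kappa,D>0$,
$$\Delta^\top\hat\Sigma\Delta\ge\kappa\|\Delta\|^2\quad(\Delta\in T),\qquad a_j^\top\hat\Sigma a_j\le D^2\quad(1\le j\le p).$$

**Assumption 3.** For a nonrandom $\eta\in[0,1]$ and a nonrandom symmetric matrix $\Sigma$,
$$|\Delta^\top(\hat\Sigma-\Sigma)\Delta|\le\eta\,\Delta^\top\hat\Sigma\Delta\qquad(\Delta\in L+\mathbb Ra_j,\ 1\le j\le p).$$

Since $X$ is random, we write $\mathcal E$ for the event that Assumptions 2 and 3 hold. Assumption 3 always holds with $\eta=1$ and $\Sigma=0$. For nonrandom $X$ it holds with $\eta=0$.

Both assumptions involve only neutral vectors, so returns common to all stocks in a sector do not affect them. Taking $\Delta=a_j$ with $j\notin A^*$ shows that $D^2\ge\kappa$.

**Theorem 1.** *Let Assumption 1 hold. For $0<\delta<1$, put $\Lambda=\log((p+1)/\delta)$ and*
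$$r=\frac{\sigma}{\sqrt n}\times\begin{cases}\big(\frac{1+\eta}{1-\eta}\big)^{3/2}\big(\sqrt{2\Lambda}+\eta\sqrt{p_0}\big),&\eta\le1/2,\\[4pt] 4\sqrt\Lambda+\sqrt{2p_0\log(1+2D^2/\kappa)},&\eta>1/2.\end{cases}$$
*Outside an event of probability at most $\delta+\Pr[\mathcal E^c]$, the following statements hold.*

*(A) If $2Dr\tau\le\lambda$, $Dr<\sqrt{\kappa\lambda}$ and $\gamma>r/\sqrt\kappa+\tau+\sqrt{\lambda/\kappa}$, then $\hat\beta^o$ is the unique global minimizer of (2).*

*(B) If $2Dr\tau\le\lambda\le\kappa\tau^2$ and $\gamma\ge r/\sqrt\kappa+2\tau$, then $\hat\beta^o$ is the only stationary point. It is reached from every point of $\mathcal C$ in at most $\lfloor\log_4p\rfloor+2$ DC steps.*

To state the limit law, fix one held stock $k_i$ in each sector. Let $\theta(\beta)\in\mathbb R^{p_0}$ list the weights of the other stocks in $A^*$. Let $B$ have the corresponding columns $e_j-e_{k_i}$, where $j\in I_i$, and put $G_0=nB^\top\Sigma B$. Define
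$$Z(\beta)=\sigma^{-1}G_0^{1/2}\{\theta(\beta)-\theta(\beta^*)\}.$$
For nonrandom $X$ and $\Sigma=\hat\Sigma$, this is the statistic of [1], scaled by $\sigma$. Write $\Phi_{p_0}$ for the distribution function of $N(0,I_{p_0})$, and set
$$R=\sigma\sqrt{(\log p+\eta^2p_0)/n}.$$

**Theorem 2.** *Let Assumption 1 hold, let $p\to\infty$, and let $\Pr[\mathcal E]\to1$ with fixed $\kappa,D$. There is a constant $C=C(\kappa,D)$ such that the conditions*
$$CR^2\le\lambda\le\kappa\gamma^2/9,\qquad 0<\tau\le\sqrt{\lambda/\kappa} \tag{4}$$
*imply the following.*

*(A) Selection consistency: with probability tending to one, $\hat\beta=\hat\beta^o$ and its support is $A^*$. If $\tau=\sqrt{\lambda/\kappa}$, the conclusion of Theorem 1(B) also holds with probability tending to one.*

*(B) Asymptotic distribution: if in addition the errors are Gaussian, $p_0\ge1$ and $\eta^2p_0\log(ep_0)\to0$, then*
$$\sup_{t\in\mathbb R^{p_0}}\big|\Pr[Z(\hat\beta)\le t]-\Phi_{p_0}(t)\big|\to0. \tag{5}$$

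**Remark 1.** If $X$ is nonrandom and $\hat\Sigma$ has eigenvalues in $[d_1,d_2]$, as in [1, Theorem 2], then $\mathcal E$ holds with $\kappa=d_1$, $D^2=2d_2$ and $\eta=0$. Conditions (4) can then be met whenever $n\gamma^2/(\sigma^2\log p)$ exceeds a constant, whatever the value of $p_0$.

**Corollary 1.** *Let Assumption 1 hold and let $X=F+W$. Suppose the columns of $F$ are identical within each sector, and $W$ is a centered Gaussian matrix with*
$$c_0\|\Delta\|^2I_n\preceq\operatorname{Cov}(W\Delta)\preceq c_1\|\Delta\|^2I_n\qquad(\Delta\in\mathbb R^p)$$
*for fixed $c_0,c_1>0$. If $p\to\infty$ and $s\log p=o(n)$, then $\Pr[\mathcal E]\to1$ with fixed $\kappa,D$ and $\eta^2=O((p_0+\log p)/n)$. Hence (4) can be met once $\gamma$ exceeds a constant times $\sigma(\sqrt{\log p/n}+p_0/n)$.*

The matrix $W$ need not be independent of $\epsilon$. For example, the corollary covers stationary Gaussian autoregressions driven partly by past errors, when the eigenvalues of their spectral density are bounded above and below.

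We now turn to lower bounds. Fix a nonrandom $n\times p$ matrix $X_0$ and a portfolio $b\in\mathcal C$ with support $A$. Let $\mathcal P(\eta,\gamma)$ be the set of laws of $(X,Y)$ in model (1) with these properties:

- Assumption 1 holds with Gaussian errors.
- The support of $\beta^*$ is $A$ or $A\cup\{j\}$ for some $j$, and all its positive weights are at least $\gamma$.
- Almost surely,
$$(1+\eta)^{-1}X_0^\top X_0\preceq X^\top X\preceq(1+\eta)X_0^\top X_0. \tag{6}$$

Let $\mathcal R=\inf_{\hat A}\sup_{\mathcal P(\eta,\gamma)}\Pr[\hat A\ne A^*]$, where the infimum is over all selectors based on $(X,Y)$.

**Theorem 3.** *Suppose $X_0$ satisfies Assumption 2 with $A$ in place of $A^*$. Let $p_0=|A|-q\ge1$, $|A|\le p-2$, $0<\eta\le1$ and $0<\zeta<1$. Assume that*
$$\min_{k\in A}b_k\ge\Big(1+\frac D{\sqrt\kappa}\Big)\gamma+2\sigma\sqrt{\frac{\log p}{\zeta\kappa n}}. \tag{7}$$

*(A) If $0<\gamma\le\dfrac{2(1-\zeta)\eta\sigma}{D\sqrt{1+\eta}}\sqrt{\dfrac{p_0}n}$, then $\mathcal R\ge\frac12\big(1-e^{-\zeta^2p_0/4}-p^{-1}\big)$.*

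*(B) If $0<\gamma\le\dfrac\sigma D\sqrt{\dfrac{\log(p-|A|)}n}$, then $\mathcal R\ge\dfrac12-\dfrac{\log2}{\log(p-|A|)}$.*

**Remark 2.** Suppose $X_0$ satisfies Assumption 2 with fixed $\kappa,D$ at $A$ and at every $A\cup\{j\}$. Let $p\to\infty$ and $|A|\le p/2$, and let (7) hold with $\zeta=1/2$.

Every law in $\mathcal P(\eta,\gamma)$ then satisfies Assumptions 2 and 3 almost surely, with constants $\kappa/2$, $\sqrt2D$, $\eta$ and with $\Sigma=X_0^\top X_0/n$. So TLP is uniformly consistent when $\gamma/R$ exceeds a large constant.

When $\gamma/R$ is below a small constant, $\mathcal R\ge1/2-o(1)$. This follows from part (A) if $\eta^2p_0\ge\log p$, and from part (B) otherwise. Thus $R$ is the minimax order around every such $X_0$, including matrices with $p>n$.

For nearly orthogonal designs the constants also match.

**Corollary 2.** *Let $p\le n$, $m\to\infty$, $\eta\to0$ and $\eta^2qm/\log p\to\infty$. For fixed $c>0$, put*
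$$\gamma=2c\,\eta\sigma\sqrt{qm/n},$$
*and assume $|I_i|>m$ and $\omega_i\ge4m\gamma$ for all $i$. Consider all laws satisfying Assumption 1 for which $\hat\Sigma$ almost surely has eigenvalues in $[(1+\eta)^{-1},1+\eta]$, and $\beta^*$ holds $m$ or $m+1$ stocks per sector, each with weight at least $\gamma$. In this class $p_0\sim qm$.*

*If $c>1$, the global TLP minimizer with $\lambda=\gamma^2/4$ and $\tau=o(\gamma)$ is uniformly selection consistent. If $c<1$, every selector has worst-case error at least $1/2-o(1)$.*

The last result shows that the condition in Theorem 2(B) is sharp.

**Theorem 4.** *Let the first $n-1$ rows of $X$ form a nonrandom matrix $X_0$ such that $X_0B$ has full column rank, and put $\Sigma=X_0^\top X_0/n$. Let the errors be Gaussian. Suppose that $p_0\to\infty$, $0<\eta\le1$ and $\liminf\eta^2p_0\log p_0>0$.*

*Then $x_n$ can be chosen as a function of $\epsilon_1,\dots,\epsilon_{n-1}$ so that (6) holds and (5) fails for $\hat\beta^o$. It therefore fails for every estimator that equals $\hat\beta^o$ with probability tending to one.*

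## 5. Computation

Each DC step is a convex quadratic program over a product of simplices.

**Algorithm 1.** DC algorithm for (2).

- *Initialization:* take any $b^{(0)}\in\mathcal C$, and set $\tau=\sqrt{\lambda/\kappa}$.
- *Iteration:* obtain $b^{(k+1)}$ from $b^{(k)}$ by (3).
- *Termination:* stop after $\lfloor\log_4p\rfloor+2$ steps.

Under the conditions of Theorem 2(A), the output is both the global minimizer and the oracle estimator, with probability tending to one. The algorithm uses neither $\Sigma$ nor the feedback mechanism. It does need a valid $\kappa$ and a penalty in the range (4). It attains the optimal order, while the exact constant in Corollary 2 is proved only for the global minimizer.

## 6. Summary

Under the conditioning bounds of Assumption 2, sector-neutral TLP keeps its oracle property when returns react to past tracking errors. Feedback adds $\eta^2p_0$ to $\log p$ in the signal requirement, and in the worst case no selector avoids this term.

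The lower bound uses nonstationary returns and an unknown feedback rule that may depend on $\beta^*$. It does not show that the term $p_0/n$ in Corollary 1 is necessary for stationary returns. We also do not determine the exact constant when $\eta^2p_0$ and $\log p$ are comparable, or the best dependence on $\kappa$ and $D$.

## Appendix A

### Appendix A.1. Proof of Theorems

We use two consequences of Assumption 1. For a nonrandom vector $w$ and nonrandom $v>0$,
$$\Pr\big[\epsilon^\top Xw>\sigma v\sqrt{2\Lambda},\ \|Xw\|\le v\big]\le e^{-\Lambda}. \tag{A1}$$
Indeed, $\exp(u\epsilon^\top Xw-\sigma^2u^2\|Xw\|^2/2)$ has mean at most one. Apply Markov's inequality with $u=\sqrt{2\Lambda}/(\sigma v)$.

Next, let $U$ be a nonrandom matrix with $p$ rows, and put $M=U^\top X^\top\epsilon$ and $G=U^\top X^\top XU$. For every nonrandom positive definite $H$, [18, Theorem 1] gives, with probability at least $1-e^{-\Lambda}$,
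$$M^\top(G+H)^{-1}M\le\sigma^2\{\log\det(I+H^{-1}G)+2\Lambda\}. \tag{A2}$$

Let $P$ be the orthogonal projection onto $XL$, so that $Y-X\hat\beta^o=(I-P)\epsilon$. Define
$$\xi_j=\epsilon^\top(I-P)Xa_j/n.$$
This vanishes for $j\in A^*$. Every neutral $\Delta$ equals $\sum_j\Delta_ja_j$, so
$$(Y-X\hat\beta^o)^\top X\Delta/n=\xi^\top\Delta. \tag{A3}$$

**Lemma A1.** *Outside an event of probability at most $\delta+\Pr[\mathcal E^c]$, the event $\mathcal E$ holds and*
$$\xi_j\le Dr\quad(j\notin A^*),\qquad \hat\beta^o_j\ge\gamma-r/\sqrt\kappa\quad(j\in A^*).$$

**Proof.** We may assume that $\mathcal E$ is nonempty. All matrix comparisons below are made on $\mathcal E$. Write $\|\Delta\|_n=\|X\Delta\|/\sqrt n$.

*Step 1: the projected error.* If $p_0=0$, then $P=0$. Otherwise let the columns of $U$ be an orthonormal basis of $L$, so that $\|P\epsilon\|^2=M^\top G^{-1}M$.

Suppose $\eta\le1/2$. Then $\Sigma$ is positive definite on $L$. Put
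$$d=p_0\frac{1+\eta}{1-\eta},\qquad h=\sqrt{\frac d{2\Lambda}},\qquad H=\frac{hn}{1+\eta}U^\top\Sigma U.$$
Assumption 3 gives $H\preceq hG$ and $\operatorname{tr}(H^{-1}G)\le d/h$. So (A2) implies
$$\|P\epsilon\|^2\le\sigma^2(1+h)(d/h+2\Lambda)=\sigma^2\big(\sqrt d+\sqrt{2\Lambda}\big)^2. \tag{A4}$$

If $\eta>1/2$, take $H=n\kappa I\preceq G$. For $j\in A^*$, the vector $a_j$ is the projection of $e_j$ onto $L$, and at most $2p_0$ of these vectors are nonzero. Hence $\operatorname{tr}G=\sum_{j\in A^*}\|Xa_j\|^2\le2p_0nD^2$. By concavity of the logarithm, (A2) implies
$$\|P\epsilon\|^2\le2\sigma^2\{p_0\log(1+2D^2/\kappa)+2\Lambda\}. \tag{A5}$$

*Step 2: a common representation.* Let $\hat w_j\in a_j+L$ solve
$$\Delta^\top\hat\Sigma\hat w_j=\Delta_j\qquad(\Delta\in L). \tag{A6}$$

For $j\in A^*$, taking $\Delta=\hat\beta^o-\beta^*$ gives $\hat\beta^o_j-\beta_j^*=\epsilon^\top X\hat w_j/n$. Taking $\Delta=\hat w_j$ gives $\|\hat w_j\|_n^2\le\|\hat w_j\|$, so $\|\hat w_j\|_n\le\kappa^{-1/2}$.

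For $j\notin A^*$, we have $X\hat w_j=(I-P)Xa_j$. Hence $\xi_j=\epsilon^\top X\hat w_j/n$ and $\|\hat w_j\|_n\le D$.

Write $\nu_j=\kappa^{-1/2}$ for $j\in A^*$ and $\nu_j=D$ otherwise. For any nonrandom $w_j\in a_j+L$,
$$\epsilon^\top X\hat w_j=\epsilon^\top Xw_j+(P\epsilon)^\top X(\hat w_j-w_j). \tag{A7}$$

*Step 3: the choice of $w_j$.* For $\eta\le1/2$, let $w_j$ solve (A6) with $\Sigma$ in place of $\hat\Sigma$. Polarization of Assumption 3 gives, for $\Delta\in L$,
$$\Delta^\top\hat\Sigma(\hat w_j-w_j)=\Delta^\top(\Sigma-\hat\Sigma)w_j\le\eta\|\Delta\|_n\|w_j\|_n.$$
Taking $\Delta=\hat w_j-w_j$ yields $\|\hat w_j-w_j\|_n\le\eta\|w_j\|_n$. It follows that $\|w_j\|_n\le\nu_j/(1-\eta)$.

Apply (A1) with $v=\sqrt n\,\nu_j/(1-\eta)$, to $w_j$ for $j\notin A^*$ and to $-w_j$ for $j\in A^*$. By (A7) and (A4), the quantities $\xi_j$ for $j\notin A^*$ and $\beta^*_j-\hat\beta^o_j$ for $j\in A^*$ are at most
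$$\frac{\nu_j}{(1-\eta)\sqrt n}\big(\sigma\sqrt{2\Lambda}+\eta\|P\epsilon\|\big)\le\nu_jr.$$

For $\eta>1/2$, take $w_j=0$ on $A^*$ and $w_j=a_j$ elsewhere. Both $\|w_j\|_n$ and $\|\hat w_j-w_j\|_n$ are then at most $\nu_j$. The same argument with (A5) gives the bound $\nu_j(\sigma\sqrt{2\Lambda}+\|P\epsilon\|)/\sqrt n\le\nu_jr$.

In either case we excluded at most $p+1$ events, each of probability at most $e^{-\Lambda}$. ∎

**Proof of Theorem 1.** Work on the event of Lemma A1. In both parts $\hat\beta^o_j>\tau$ on $A^*$. Hence $\hat\beta^o\in\mathcal C$, and $\beta-\hat\beta^o\in T$ for every $\beta\in\mathcal C$.

(A) Let $\beta\in\mathcal C$ and $\Delta=\beta-\hat\beta^o$. By (A3) and Assumption 2,
$$f(\beta)-f(\hat\beta^o)\ge\sum_j\Big[\kappa\Delta_j^2-2\xi_j\Delta_j+\lambda\min(\beta_j/\tau,1)-\lambda\mathbf 1\{j\in A^*\}\Big].$$
Terms with $\Delta_j=0$ vanish. Every other term is positive:

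- If $j\notin A^*$ and $\beta_j\le\tau$, the term is at least $\kappa\Delta_j^2$, because $2\xi_j\le\lambda/\tau$.
- If $j\notin A^*$ and $\beta_j>\tau$, it is at least $\lambda-D^2r^2/\kappa>0$.
- If $j\in A^*$ and $\beta_j\ge\tau$, it equals $\kappa\Delta_j^2$.
- If $j\in A^*$ and $\beta_j<\tau$, it is at least $\kappa\Delta_j^2-\lambda>0$, because $|\Delta_j|>\sqrt{\lambda/\kappa}$.

(B) Put $\rho=\lambda/(2\tau)$, so that $Dr\le\rho\le\kappa\tau/2$. For $b\in\mathcal C$, define the set of misclassified stocks
$$S(b)=\{j\notin A^*:b_j\ge\tau\}\cup\{j\in A^*:b_j\le\tau\}.$$
Let $b^+$ solve (3), and put $\Delta=b^+-\hat\beta^o$. The first-order condition at $b^+$ and (A3) give
$$\kappa\|\Delta\|^2\le\|X\Delta\|^2/n\le\sum_j(\xi_j-\rho u_j)\Delta_j.$$
A term with $j\notin S(b)$ is nonpositive, and a term with $j\in S(b)$ is at most $\rho|\Delta_j|$. Hence $\|\Delta\|\le\rho\sqrt{|S(b)|}/\kappa$.

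Since $\hat\beta^o_j\ge2\tau$ on $A^*$, every $j\in S(b^+)$ has $|\Delta_j|\ge\tau$. Therefore
$$\tau^2|S(b^+)|\le\|b^+-\hat\beta^o\|^2\le\tau^2|S(b)|/4.$$
If $b$ is stationary, this forces $S(b)=\emptyset$ and $b=\hat\beta^o$. From any start, $S$ is empty after $\lfloor\log_4p\rfloor+1$ steps, and every later step returns $\hat\beta^o$. ∎

**Proof of Theorem 2.** (A) Take $\delta=1/p$. Then $r$ is at most a constant times $R$, so for large $C$ condition (4) gives $2Dr\le\sqrt{\kappa\lambda}$.

It follows that $2Dr\tau\le\lambda$. Since $D^2\ge\kappa$, we also have $r/\sqrt\kappa\le\frac12\sqrt{\lambda/\kappa}$. Together with $\gamma\ge3\sqrt{\lambda/\kappa}$, these bounds verify the conditions of Theorem 1(A). They also verify those of Theorem 1(B) when $\tau=\sqrt{\lambda/\kappa}$.

(B) By part (A) it suffices to treat $\hat\beta^o$. Since $\eta\to0$, we may assume $\eta\le1/2$. Define
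$$y_t=G_0^{-1/2}B^\top x_t,\qquad \bar y_t=y_t\mathbf 1\Big\{\sum_{k\le t}y_ky_k^\top\preceq(1-\eta)^{-1}I\Big\}.$$
The vectors $\bar y_t$ are predictable, and they equal $y_t$ on $\mathcal E$. Put
$$N=\sum_t\bar y_t\epsilon_t/\sigma,\qquad K=\sum_t\bar y_t\bar y_t^\top,\qquad \Gamma=(1-\eta)^{-1}I-K\succeq0.$$

Let $g$ be an independent standard normal vector, and set $N'=N+\Gamma^{1/2}g$. Successive conditioning gives, for every vector $u$,
$$\mathbb Ee^{u^\top N'}=e^{\|u\|^2/(2(1-\eta))}\,\mathbb Ee^{u^\top N-u^\top Ku/2}=e^{\|u\|^2/(2(1-\eta))}.$$
Hence $Z'=\sqrt{1-\eta}\,N'$ is exactly standard normal.

On $\mathcal E$ we have $Z(\hat\beta^o)=K^{-1}N$, $\|K^{-1}-I\|_{\rm op}\le\eta$ and $\Gamma\preceq3\eta I$. Also $\mathbb E\|N\|^2\le\mathbb E\|N'\|^2\le2p_0$. Thus, on $\mathcal E$,
$$\|Z(\hat\beta^o)-Z'\|_\infty\le\eta\|N\|+\|\Gamma^{1/2}g\|_\infty+\eta\|N'\|=O_P\Big(\eta\sqrt{p_0}+\sqrt{\eta\log(ep_0)}\Big).$$
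This is $o_P(1/\sqrt{\log(ep_0)})$, by the hypothesis and the bound $\log^2(ep_0)=O(\sqrt{p_0})$.

Nazarov's inequality [19] states that
$$\Phi_{p_0}(t+v\mathbf 1)-\Phi_{p_0}(t)\le v\big(\sqrt{2\log p_0}+2\big)$$
for all $t$ and all $v>0$. Combining the last two displays gives (5). ∎

**Proof of Theorem 3.** Define $L$, $T$ and $a_j$ with respect to $A$.

(A) We construct two mixtures of laws, with different supports, that agree on an event of high probability.

*Geometry.* Fix $j\notin A$ and put $V=X_0L$, a space of dimension $p_0$. Let $w\in a_j+L$ satisfy $X_0w\perp V$. Then $w\in T$ and $w_j=1$. Assumption 2 gives
$$0<\ell:=\|X_0w\|\le D\sqrt n,\qquad \|w\|\le D/\sqrt\kappa.$$

The class $\mathcal P(\eta,\gamma)$ depends on $X_0$ only through $X_0^\top X_0$. After multiplying $X_0$ by an orthogonal matrix, we may therefore assume that $V$ is spanned by the first $p_0$ coordinate vectors. The unit vector $h=X_0w/\ell$ is then supported on the later days. Let $P_V$ be the projection onto $V$.

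*Portfolios.* Draw $\vartheta\sim N(0,\zeta^{-1}(1-\zeta)\sigma^2I_V)$ independently of $\epsilon\sim N(0,\sigma^2I_n)$. Let $\Delta(\vartheta)\in L$ solve $X_0\Delta(\vartheta)=\vartheta$. Under hypothesis $i\in\{0,1\}$, take
$$\beta^{(i)}=b+\Delta(\vartheta)+i\gamma w.$$
Each coordinate of $\Delta(\vartheta)$ is centered normal with variance at most $\sigma^2/(\zeta\kappa n)$. By (7) and a union bound, all weights on $A$ are at least $\gamma$, except with probability at most $1/(2p)$. In that case $\beta^{(0)}$ and $\beta^{(1)}$ are admissible, with supports $A$ and $A\cup\{j\}$.

*Feedback.* Under hypothesis $i$, put
$$y=\vartheta+P_V\epsilon,\qquad z=(-1)^i\{\vartheta-(1-\zeta)y\}.$$
By Gaussian regression, $z\sim N(0,(1-\zeta)\sigma^2I_V)$ is independent of $y$. So $(y,z)$ has the same law under both hypotheses.

Let $E=\{\|z\|\ge(1-\zeta)\sigma\sqrt{p_0}\}$. The chi-square lower tail bound gives
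$$\Pr[E^c]=\Pr[\chi^2_{p_0}<(1-\zeta)p_0]\le e^{-\zeta^2p_0/4}.$$
Set $X=QX_0$, where $Q=I$ on $E^c$ and
$$Q=I+\frac{\gamma\ell}{2\|z\|^2}\,hz^\top\quad\text{on }E.$$
The first $p_0$ rows of $X$ are nonrandom. For fixed $\vartheta$ and $i$, the other rows depend only on $\epsilon_1,\dots,\epsilon_{p_0}$. Hence Assumption 1 holds with Gaussian errors.

On $E$, the matrix $Q$ is a shear of size
$$v=\frac{\gamma\ell}{2\|z\|}\le\frac\eta{\sqrt{1+\eta}}.$$
Its singular values other than 1 are $\mu$ and $1/\mu$, where $\mu-1/\mu=v$. Thus $\mu\le\sqrt{1+\eta}$, and (6) holds.

*Indistinguishability.* In terms of $(y,z)$,
$$X_0\beta^{(i)}=X_0b+(1-\zeta)y+(-1)^iz+i\gamma\ell h.$$
For a given $(y,z)$ in $E$, the two vectors $X\beta^{(i)}$ differ by
$$Q(\gamma\ell h-2z)=-2z\in V.$$
They therefore agree after day $p_0$, and the errors on those days are independent of $(y,z)$.

Under both hypotheses, the first $p_0$ responses are given by $P_VY=P_VX_0b+y$, and $X$ is the same function of $z$. So the two laws of $(X,Y)$, restricted to $E$, coincide.

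The average error of any selector under the two hypotheses is thus at least $\Pr[E]/2$. Discarding the inadmissible values of $\vartheta$ costs at most $1/(2p)$. This proves (A).

(B) Take $X=X_0$ and the portfolios $b+\gamma a_j$ for $j\notin A$. They are admissible because (7) gives $b_k\ge2\gamma$ on $A$. Each law has Kullback–Leibler divergence at most
$$\frac{n\gamma^2D^2}{2\sigma^2}\le\frac12\log(p-|A|)$$
from the law at $b$. Fano's inequality gives the claim. ∎

**Proof of Theorem 4.** The matrix $U=X_0BG_0^{-1/2}$ has orthonormal columns, so
$$N=U^\top(\epsilon_1,\dots,\epsilon_{n-1})^\top/\sigma\sim N(0,I_{p_0}).$$
Let $J$ index the largest coordinate of $N$, and put
$$\tilde N=N-N_Je_J,\qquad u=\sqrt{\eta/2}\,\big(e_J-\tilde N/\|\tilde N\|\big),\qquad x_n=X_0^\top Uu.$$
Then $\|u\|^2=\eta$ and $X^\top X=X_0^\top(I+Uuu^\top U^\top)X_0$, which gives (6).

With $g=\epsilon_n/\sigma$,
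$$Z(\hat\beta^o)=(I+uu^\top)^{-1}(N+ug)=N+\frac{g-u^\top N}{1+\eta}\,u.$$
The hypothesis implies $\eta p_0\to\infty$. Hence
$$Z(\hat\beta^o)_J-N_J=\frac{\sqrt{\eta/2}\,g+(\eta/2)(\|\tilde N\|-N_J)}{1+\eta}=\frac{\eta\sqrt{p_0}}{2(1+\eta)}(1+o_P(1)).$$
For some fixed $c>0$, this exceeds $c/\sqrt{2\log p_0}$ with probability tending to one.

Choose $t$ with $\Phi_1(t)^{p_0}=1/2$, so that $t\sim\sqrt{2\log p_0}$. Mills' ratio gives
$$\Pr[Z(\hat\beta^o)\le t\mathbf 1]\le\Phi_1\big(t-c/\sqrt{2\log p_0}\big)^{p_0}+o(1)\to2^{-e^c}<\tfrac12.$$
Thus (5) fails. ∎

### Appendix A.2. Proof of Corollaries

**Proof of Corollary 1.** For neutral $\Delta$ we have $X\Delta=W\Delta$. Put $\Sigma=\mathbb EW^\top W/n$ and $\Gamma=W^\top W/n-\Sigma$. The eigenvalues of $\Sigma$ lie in $[c_0,c_1]$.

For a unit vector $\Delta$, the variable $\|W\Delta\|^2$ is a sum of $n$ independent $\chi^2_1$ variables with weights in $[c_0,c_1]$. Bernstein's inequality gives
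$$\Pr[|\Delta^\top\Gamma\Delta|>v]\le2e^{-c_2nv^2}\qquad(0<v\le1),$$
where $c_2>0$ depends only on $c_1$.

The unit sphere of a $k$-dimensional space has a $1/4$-net with at most $9^k$ points. The supremum of $|\Delta^\top\Gamma\Delta|$ on the sphere is at most twice its maximum on the net. Union bounds now show that, with probability tending to one, $|\Delta^\top\Gamma\Delta|/\|\Delta\|^2$ is at most a constant times

- $\sqrt{(p_0+\log p)/n}$ on all the spaces $L+\mathbb Ra_j$;
- $\sqrt{s\log p/n}$ on all $2s$-sparse vectors.

By [20, Lemma 12], a bound $v$ on $2s$-sparse unit vectors implies
$$|\Delta^\top\Gamma\Delta|\le27v\big(\|\Delta\|^2+\|\Delta\|_1^2/s\big)\qquad(\Delta\in\mathbb R^p).$$
A vector $\Delta\in T$ sums to zero and has negative entries only in $A^*$, so $\|\Delta\|_1\le2\sqrt s\|\Delta\|$. Also $\|a_j\|^2\le2$.

Hence $\mathcal E$ holds with probability tending to one, with $\kappa=c_0/2$, $D^2=4c_1$ and the stated $\eta$. Since $p_0\le n$ eventually, $R^2=O(\sigma^2\{\log p/n+p_0^2/n^2\})$. ∎

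**Proof of Corollary 2.** Every law in the class satisfies Assumptions 2 and 3 almost surely, with
$$\Sigma=I,\qquad \kappa=(1+\eta)^{-1}\to1,\qquad D^2=(1+\eta)(1+1/m)\to1.$$
With $\delta=1/p$, we have $r=(1+o(1))\gamma/(2c)$ uniformly over the class. For $c>1$, the three conditions of Theorem 1(A) therefore hold eventually.

For $c<1$, fix $\zeta\in(0,1-c)$. Take $X_0$ with $X_0^\top X_0=nI$, and let $b$ put weight $\omega_i/m$ on $m$ stocks of each sector. Then $\kappa=1$, $D^2=1+1/m$ and $p_0=q(m-1)$.

Condition (7) holds eventually, because $b_k\ge4\gamma$ and $\sigma\sqrt{\log p/n}=o(\gamma)$. The bound on $\gamma$ in Theorem 3(A) holds eventually, because $c<1-\zeta$. Since $\mathcal P(\eta,\gamma)$ is contained in the class, the claim follows. ∎
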